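# Sharp Error Bounds for Differential Weighting in Least Squares Problems with Equality and Nonnegativity Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Haskell and Hanson proved that a least squares problem with consistent equality and nonnegativity constraints is solved in the limit by weighting the equalities ever more heavily. We find the error at a fixed weight. It is at most $\varepsilon^2\mu^2/(1+\varepsilon^2\mu^2)$ times the optimal least squares residual, measured in the fitted values, where $\mu$ is the largest finite generalized singular value over column subproblems. No rank or consistency assumption is needed. After the signs of some columns are reversed, one right side attains the bound for all $\varepsilon$.

The proof reduces inequality constraints to subspaces with no loss in the constant. For any number of priority levels, it shows that the worst relative error over all right sides and all two-sided constraint bounds is the worst error on a finite family of subspaces, provided the latter is at most one.

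We also treat two levels with consistent constraints, $\mu>0$, and small data errors of size $\eta$. For $\varepsilon\le1$, the worst relative error over the same class has exact order $\min\{1,\varepsilon^2+\eta^2/\varepsilon^2\}$ or $\varepsilon^2+\eta$, according to a rank condition.

## 1. INTRODUCTION

The aim of this paper is to determine the accuracy lost when the equality constraints of the following problem are replaced by heavily weighted least squares equations.

**Problem NNLSE**

$$Ex=f,\qquad Ax\cong b,\qquad x_i\ge0\quad(i=\ell+1,\dots,n).\tag{1}$$

Here $E$ is $m_E$ by $n$, $A$ is $m_A$ by $n$, and $\cong$ denotes least squares approximation. Norms are euclidean or spectral. Haskell and Hanson [1] replace Eq. (1) by

$$\text{minimize }\ \|Ex-f\|^2+\varepsilon^2\|Ax-b\|^2\tag{2}$$

under the same sign constraints. Their main result, Lemma 4 of [1], assumes that the constraints are consistent. It states that the solution of Eq. (2) produced by Algorithm NNLS of [2] tends to a solution of Eq. (1) as $\varepsilon\to0$. Their argument waits for the active set to stop changing, and the threshold for this depends on the right side. A computation, however, uses one fixed $\varepsilon$.

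We work with a more general problem. Let $G$ be an $m_G$ by $n$ matrix and let

$$P=\{x:\ h\le Gx\le h'\}$$

be nonempty. Entries of $h$ may be $-\infty$ and entries of $h'$ may be $+\infty$. Let $B_kx\cong c_k$, $k=1,\dots,p$, be systems listed in decreasing priority, and stack them as $Bx\cong c$.

**Problem HLS** (hierarchical least squares)

$$\text{lexicographically minimize }\ \big(\|B_1x-c_1\|,\dots,\|B_px-c_p\|\big),\qquad x\in P.\tag{3}$$

**Problem WLS** (weighted least squares)

$$\text{minimize }\ \|D(Bx-c)\|,\qquad x\in P,\qquad D=\operatorname{diag}(\varepsilon_1I,\dots,\varepsilon_pI),\quad\varepsilon_k>0.\tag{4}$$

Equations (1) and (2) correspond to two levels $(E,f)$ and $(A,b)$, with weights $1$ and $\varepsilon$ and with $G=[0:I]$, $h=0$, $h'=\infty$. Problem HLS remains meaningful when $Ex=f$ has no solution in $P$.

The *working subspaces* are the finitely many subspaces

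$$L_I=\{x:\ (Gx)_i=0\text{ for }i\in I\},\qquad I\subseteq\{1,\dots,m_G\}.$$

For Problem NNLSE they correspond to the sets of columns that contain the first $\ell$.

Section 2 shows that a separately convex inequality between the solutions of two least squares problems holds on $P$ if it holds on all translates of working subspaces. The two solutions may have different active sets. This gives Theorem 1, which identifies the worst relative error of Problem WLS over all $c,h,h'$ whenever the worst error on the working subspaces is at most one.

Section 3 treats two levels. Theorem 2 gives, for every $\varepsilon>0$ and without rank or consistency assumptions, the sharp bound

$$\|A(x_\varepsilon-x_*)\|\le\frac{\varepsilon^2\mu^2}{1+\varepsilon^2\mu^2}\,\|b-Ax_*\|,$$

where $x_\varepsilon$ and $x_*$ solve the weighted and hierarchical problems and $\mu$ depends only on $E,A,G$. Theorem 3 assumes consistent constraints and small data errors of size $\eta$. It shows that $\varepsilon=\eta^{1/2}$ gives relative error $O(\eta)$ with no constraint qualification, and it determines when smaller weights lose this accuracy. Section 4 contains three small examples.

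Sharpness refers to the class of all two-sided bounds $h,h'$. Theorem 2 is also sharp for Problem NNLSE itself after some columns change sign. We do not claim that its constant is attained for every fixed choice of signs.

Without inequality constraints the error of weighting is well understood. Van Loan [3] expressed it through the generalized singular value decomposition, and Theorem 2 extends his bound to polyhedra. For several levels, again without inequalities, convergence and error bounds are due to Vavasis and Ye [4] and to Kitahara and Tsuchiya [5].

With inequalities, Bouyarmane and Kheddar [6] studied weighted approximation of task hierarchies. Yamakawa, Yamanaka and Yamashita [7, Theorem 1] proved convergence of the residuals for two possibly inconsistent levels on a convex set. Friedlander and Tseng [8] gave error bounds for regularized convex programs in terms of growth conditions. Thus neither convergence without consistency nor the order $\varepsilon^2$ is claimed as new. What we add is the lossless reduction, the exact constants that follow from it, and the classification in Theorem 3.

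Several ingredients have earlier sources. Conformal decompositions are due to Rockafellar [9] and were used for proximity in quadratic programming in [10]. Lemma 2 is a sign-preserving, hierarchical relative of the theorem of Leamer and Chamberlain [11] that a ridge estimate is an average of subset regressions. Its proof runs the interpolation step of Algorithm NNLS in both directions. Splitting two variables in turn is the idea behind the bi-martingales of Aumann and Hart [12]. Peña, Vera and Zuluaga [13] relate box-constrained Hoffman constants to weighted least squares condition numbers. Matching a regularization parameter to the data error is classical for linear programs [14], and rank conditions for the stability of unconstrained stiffly weighted problems appear in Wei [15].

## 2. INEQUALITY CONSTRAINTS AND DIFFERENTIAL WEIGHTING BY REDUCTION TO SUBSPACES

In this section Lemmas 1–3 establish the reduction, and Theorem 1 applies it to Problems HLS and WLS.

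An *objective* is a list $(B_1,c_1),\dots,(B_p,c_p)$, to be minimized as in Eq. (3). Problem WLS has the one-level objective $(DB,Dc)$. Put

$$N_1=\mathbb R^n,\qquad N_k=\ker B_1\cap\dots\cap\ker B_{k-1}.$$

For a convex cone $C$, call a point $x$ *$C$-stationary* if

$$\langle c_k-B_kx,\ B_kg\rangle\le0\qquad\text{for all }k\text{ and all }g\in C\cap N_k.\tag{5}$$

If $C$ is a subspace, these inequalities are equalities.

For $z\in\mathbb R^n$ define

$$L(z)=\{g:\ (Gg)_i=0\text{ whenever }(Gz)_i=0\},$$

$$C(z)=\{g\in L(z):\ (Gg)_i(Gz)_i\ge0\text{ for all }i\}.$$

Then $L(z)$ is a working subspace, $z\in C(z)$, and $C(-z)=-C(z)$. If $g\in C(z)$, then $C(g)\subseteq C(z)$ and $L(g)\subseteq L(z)$.

**Lemma 1**

(a) An objective has a minimizer on every nonempty polyhedron $X$, and all minimizers have the same value of $Bx$. A point $x\in X$ is a minimizer if and only if it is stationary for the cone of feasible directions of $X$ at $x$. In particular, for a subspace $L$, the point $x$ is $L$-stationary if and only if it is a minimizer on $x+L$.

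(b) If $x,y\in P$ and $g\in C(y-x)$, then $g$ is a feasible direction at $x$ and $-g$ is a feasible direction at $y$.

*Proof:*

Part (a) Linear images of polyhedra are closed, and the squared norm is strictly convex. Each level therefore has a unique optimal value of $B_kx$, and its minimizers form a nonempty polyhedron. If $x$ minimizes the first $k-1$ levels, the set of all such minimizers is $X\cap(x+N_k)$. The $k$th condition in Eq. (5) is the first-order condition for level $k$ on that convex set. Induction on $k$ gives the assertion.

Part (b) For small $\tau>0$, the $i$th components of $G(x+\tau g)$ and $G(y-\tau g)$ lie between $(Gx)_i$ and $(Gy)_i$. ∎

**Lemma 2**

Fix an objective and vectors $x,z$. Suppose that $x+z$ is $(-C(z))$-stationary. Then $z$ is a convex combination of finitely many vectors $z'\in C(z)$ for which $x+z'$ is $L(z')$-stationary.

*Proof:* We use induction on the number of nonzero components of $Gz$. Write $y=x+z$ and $L=L(z)$. If $y$ is $L$-stationary, there is nothing to prove. This includes the case $Gz=0$, in which $C(z)=L$.

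Otherwise let $y+u$, with $u\in L$, be a minimizer on $y+L$. For $g\in L\cap N_k$ we have

$$\langle c_k-B_ky,\ B_kg\rangle=\langle B_ku,\ B_kg\rangle.\tag{6}$$

Hence

$$\langle c_k-B_k(y+\tau u),\ B_kg\rangle=(1-\tau)\langle c_k-B_ky,\ B_kg\rangle .$$

It follows that $y+\tau u$ is $(-C(z))$-stationary for every $\tau\le1$.

The set $J=\{\tau\le1:\ z+\tau u\in C(z)\}$ is a closed interval with $0$ in its interior. Suppose it is unbounded below. Then $u\in-C(z)$. Since $y$ is not $L$-stationary, Eq. (6) shows that $Bu\ne0$. Let $k$ be the first index with $B_ku\neq0$, so that $u\in N_k$. Taking $g=u$ in Eq. (6) gives

$$\langle c_k-B_ky,\ B_ku\rangle=\|B_ku\|^2>0,$$

which contradicts the hypothesis. Thus $J$ is bounded, and $z$ is a convex combination of the two vectors $\bar z=z+\tau u$ given by its endpoints.

For either endpoint, $C(\bar z)\subseteq C(z)$, so $x+\bar z$ is $(-C(\bar z))$-stationary. If $G\bar z$ has fewer nonzero components than $Gz$, the induction hypothesis applies to $\bar z$. If it does not, the endpoint must be $\tau=1$. Then $x+\bar z=y+u$ is stationary for $L=L(\bar z)$, as required. ∎

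Now take two objectives, which may have different matrices, right sides and numbers of levels. Call $(x,y)$ a *subspace pair* if there is a working subspace $L$ with $y-x\in L$ such that, on the affine set $x+L$, the point $x$ minimizes the first objective and $y$ minimizes the second. The points of a subspace pair need not lie in $P$.

**Lemma 3**

Let $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be convex in each argument when the other is fixed. Suppose that $\Phi\le0$ on every subspace pair. If $x$ minimizes the first objective on $P$ and $y$ minimizes the second on $P$, then $\Phi(x,y)\le0$.

*Proof:* Put $z=y-x$. By Lemma 1, $x$ is $C(z)$-stationary for the first objective, and $y$ is $(-C(z))$-stationary for the second.

By Lemma 2, $y$ is a convex combination of points $y'=x+z'$, with $z'\in C(z)$, that are $L(z')$-stationary for the second objective. By convexity in the second argument, it suffices to prove $\Phi(x,y')\le0$ for each of them.

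Fix one such $y'$. Since $-C(-z')=C(z')\subseteq C(z)$, the point $x=y'+(-z')$ is $(-C(-z'))$-stationary for the first objective. Apply Lemma 2 with base point $y'$. It writes $x$ as a convex combination of points $x'=y'+z''$, with $z''\in C(-z')$, that are $L(z'')$-stationary for the first objective.

We have $L(z'')\subseteq L(z')$, so $y'$ is still $L(z'')$-stationary for the second objective. Each $(x',y')$ is therefore a subspace pair, and $\Phi(x',y')\le0$. Convexity in the first argument gives $\Phi(x,y')\le0$. ∎

The signs preserved in the first splitting are what make the second splitting possible.

We return to Problems HLS and WLS, with $p\ge2$ and $B\ne0$. For a working subspace $L$, let $\Pi_Lc$ and $\Pi_{L,D}\,c$ be the fitted vectors $Bx$ of these two problems when $P$ is replaced by $L$. By Lemma 1(a), both maps are linear projections onto $BL$. Define

$$e(D)=\max_L\ \max\{\|\Pi_{L,D}\,r\|:\ \Pi_Lr=0,\ \|r\|\le1\}.\tag{7}$$

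This is a maximum of finitely many matrix norms, and it depends only on $B$, $G$ and $D$. Let $\sigma>0$ be the smallest nonzero singular value occurring among the restrictions of $B$ to working subspaces.

**Theorem 1**

Let $x_*$ solve Problem HLS and let $x_D$ solve Problem WLS. Write $e=e(D)$. No assumption is made on ranks or on the consistency of any level.

(a) If $e\le1$, then

$$\|B(x_D-x_*)\|\le e\,\|c-Bx_*\|.\tag{8}$$

For the given $B,G,D$, no smaller constant is valid for all $c,h,h'$.

(b) Suppose $e<1$, and let $x_*$ and $x_D$ be the respective solutions nearest to a given point $a$. Then

$$\|x_D-x_*\|\le\frac{e}{\sigma\sqrt{1-e^2}}\,\|c-Bx_*\|.\tag{9}$$

In particular, the right member bounds the distance from every solution of Problem WLS to the solution set of Problem HLS.

(c) Let $\delta=\max_k(\varepsilon_{k+1}/\varepsilon_k)^2$. There is a constant $K\ge1$, depending only on the $B_k$ and $G$, such that $e\le2K\delta$ whenever $K\delta\le1/2$.

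*Proof:*

Part (a) Let $(x,y)$ be a subspace pair for the two problems, with subspace $L$, and put $r=c-Bx$. Then $\Pi_Lr=0$ and $B(y-x)=\Pi_{L,D}\,r$. Hence

$$\Phi(x,y)=\|B(y-x)\|^2-e^2\|c-Bx\|^2$$

is nonpositive on subspace pairs. Its Hessian in $y$ is $2B^TB$, and its Hessian in $x$ is $2(1-e^2)B^TB$. Both are positive semidefinite, so Lemma 3 gives Eq. (8).

For sharpness, let $L_I$ and $r$ attain the maximum in Eq. (7). Take $c=r$. Set $h_i=h_i'=0$ for $i\in I$, and make all other bounds infinite. Then $P=L_I$, $Bx_*=0$ and $\|Bx_D\|=e$.

Part (b) Append a last level $Ix\cong a$ to both objectives. Their minimizers on $P$ are now the two nearest solutions.

In a subspace pair, both $a-x$ and $a-y$ are orthogonal to $L\cap\ker B$. Thus $y-x\in L$ is orthogonal to $L\cap\ker B$, and $\sigma\|y-x\|\le\|B(y-x)\|$. Together with the estimate in Part (a), this shows that

$$\Phi(x,y)=(1-e^2)\sigma^2\|y-x\|^2+e^2\|B(y-x)\|^2-e^2\|c-Bx\|^2$$

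is nonpositive on subspace pairs. This function is convex in $y$, and its Hessian in $x$ is $2(1-e^2)\sigma^2I$. Lemma 3 gives Eq. (9). For the last assertion, take $a$ to be the given solution of Problem WLS.

Part (c) This concerns only subspaces, where estimates of this order are known [4], [5]. We include a proof for completeness.

Let $\Pi_Lr=0$, $\|r\|\le1$ and $d=\Pi_{L,D}\,r$. For $g\in L\cap N_k$ we have $\langle r_k,B_kg\rangle=0$, so the weighted normal equations give

$$\langle d_k,B_kg\rangle=\sum_{j>k}(\varepsilon_j/\varepsilon_k)^2\langle r_j-d_j,\ B_jg\rangle .$$

For $\delta\le1$, the right member is at most $\delta\|r-d\|\,\|Bg\|$ in absolute value.

The supremum of $|\langle d_k,B_kg\rangle|$ over all $k$ and all $g\in L\cap N_k$ with $\|g\|\le1$ is a norm on $BL$. Indeed, if $d=Bu\ne0$ with $u\in L$, take $g=u/\|u\|$ and the first $k$ with $B_ku\ne0$. Equivalence of norms on the finitely many spaces $BL$ now gives $\|d\|\le K\delta(1+\|d\|)$, and the assertion follows. ∎

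With $a=0$, Parts (b) and (c) show that the minimal length weighted solution converges to the minimal length hierarchical solution. The error is $O(\delta)\|c-Bx_*\|$, with a constant independent of $c,h,h'$. They also show that the limit of any convergent family of weighted solutions, as $\delta\to0$, solves Problem HLS. This applies to the family produced by Algorithm NNLS in [1].

## 3. THE CHOICE OF THE WEIGHT

In this section the two levels are $(E,f)$ and $(A,b)$, and $x_\varepsilon$ denotes any minimizer of Eq. (2) on $P$. We write $X_*$ for the solution set of Problem HLS and keep the notation $B$ and $c$ for the stacked data.

### 3.1. Exact Data

For a working subspace $L$, define

$$V_L=\{v\in L:\ Av\perp A(L\cap\ker E)\},\qquad\mu_L=\max\{\|Av\|:\ v\in V_L,\ \|Ev\|\le1\}.$$

Orthogonal projection onto $A(L\cap\ker E)$ shows that $L=V_L+(L\cap\ker E)$. It also shows that each $v\in V_L$ minimizes $\|Av\|$ among the vectors of $L$ with the same image under $E$. On $V_L$, the equation $Ev=0$ implies $Av=0$. Hence $\mu_L$ is finite, and $\|Av\|\le\mu_L\|Ev\|$ on $V_L$. The number $\mu_L$ is the largest finite generalized singular value of $(A,E)$ restricted to $L$, or zero if there is none. Put

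$$\mu=\max_L\mu_L,\qquad\theta=\frac{\varepsilon^2\mu^2}{1+\varepsilon^2\mu^2}.$$

**Theorem 2**

(a) For all $\varepsilon>0$, all $f,b$, all nonempty $P$ and all $x_*\in X_*$,

$$\|A(x_\varepsilon-x_*)\|\le\theta\,\|b-Ax_*\|.\tag{10}$$

(b) If $\mu>0$, there are data $f,b,h,h'$ with $b\ne Ax_*$ for which equality holds for every $\varepsilon$. For Problem NNLSE, such data $f,b$ exist with the sign constraints unchanged and with consistent constraints, after some of the last $n-\ell$ columns of $B$ are multiplied by $-1$. This operation does not change $\mu$.

(c) For Problem NNLSE with $\ell=0$,

$$\mu=\max_S\|A_SE_S^+\|,$$

where $S$ ranges over the sets of linearly independent columns of $E$, and the empty set contributes zero.

*Proof:*

Part (a) Let $(x,y)$ be a subspace pair with subspace $L$. Put $z=y-x$ and $r=b-Ax$. Stationarity of $x$ gives $f-Ex\perp EL$ and $r\perp A(L\cap\ker E)$. Stationarity of $y$ then gives

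$$\langle Ez,Eg\rangle=\varepsilon^2\langle r-Az,\ Ag\rangle\qquad(g\in L).$$

Taking $g\in L\cap\ker E$ shows that $z\in V_L$. Taking $g=z$ yields

$$\|Az\|^2\le\mu^2\|Ez\|^2\le\varepsilon^2\mu^2\big(\|r\|\,\|Az\|-\|Az\|^2\big).$$

Thus $\|Az\|\le\theta\|r\|$. Since $\theta<1$, the function $\|A(y-x)\|^2-\theta^2\|b-Ax\|^2$ is convex in each argument. Lemma 3 gives Eq. (10).

Part (b) Choose $L$ and $v\in V_L$ with $\|Ev\|=1$ and $\|Av\|=\mu$. Put

$$q=A^TAv-\mu^2E^TEv.\tag{11}$$

The quadratic form $\mu^2\|Eg\|^2-\|Ag\|^2$ is nonnegative on $V_L$ and vanishes at $v$. Hence $q\perp V_L$. By the definition of $V_L$, also $q\perp L\cap\ker E$. Therefore $q\perp L$.

For any point $x$, take $f=Ex$ and $b=A(x+v)$. Since $\theta=\varepsilon^2\mu^2(1-\theta)$, we have

$$E^T\big(f-E(x+\theta v)\big)+\varepsilon^2A^T\big(b-A(x+\theta v)\big)=\varepsilon^2(1-\theta)\,q.$$

Also $\langle b-Ax,Ag\rangle=\langle q,g\rangle$ for $g\in\ker E$. Suppose that $x$ and $x+\theta v$ lie in $P$, and that $\langle q,g\rangle\le0$ for all feasible directions $g$ at these points. Then Lemma 1(a) shows that $x\in X_*$ and that $x+\theta v$ is a weighted solution. Equality holds in Eq. (10).

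With two-sided bounds, these conditions are met by $P=L$ and $x=0$.

For Problem NNLSE, let $L$ correspond to the column set $S$. Reverse the sign of each column $j\notin S$ with $q_j>0$. Now $q_j=0$ on $S$ and $q_j\le0$ outside $S$. Take $x_i=|v_i|$ for all $i$. Both $x$ and $x+\theta v$ are nonnegative and vanish outside $S$. Feasible directions at these points have $g_j\ge0$ for $j\notin S$, so the conditions are again met.

Part (c) If the columns of $E_S$ are independent, the corresponding subspace has $V_L=L$ and $\mu_L=\|A_SE_S^+\|$. For general $S$, choose $S'\subseteq S$ indexing a basis for the range of $E_S$. The minimizing property of $v\in V_L$ gives $\|Av\|\le\|A_{S'}E_{S'}^+Ev\|$. Hence $\mu_L\le\|A_{S'}E_{S'}^+\|$. ∎

Thus, for $0<\tau<1$, a relative error of at most $\tau$ is guaranteed for all $f,b,h,h'$ exactly when $\varepsilon^2\mu^2\le\tau/(1-\tau)$.

### 3.2. Perturbed Data

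With exact data, the bound of Theorem 2 only improves as $\varepsilon$ decreases. We now allow errors

$$\|\tilde E-E\|\le\eta,\quad\|\tilde A-A\|\le\eta,\quad\|\tilde f-f\|\le\eta\|c\|,\quad\|\tilde b-b\|\le\eta\|c\|.\tag{12}$$

The set $P$ is not perturbed. The errors are measured before weighting, as in row-wise backward error analysis [16]. They may change ranks or make the constraints inconsistent.

Let $\tilde x$ be any minimizer on $P$ of Eq. (2) with the perturbed data. For fixed $E,A,G$, define

$$\mathcal E(\varepsilon,\eta)=\sup\frac{\operatorname{dist}(\tilde x,X_*)}{\|\tilde x\|+\|c\|}.$$

The supremum is over all $c\ne0$ and $h,h'$ for which the unperturbed equations $Ex=f$ have a solution in $P$, all perturbations satisfying Eq. (12), and all minimizers $\tilde x$.

Call $(E,A,G)$ *degenerate* if some working subspace $L$ satisfies

$$EL\ne\mathbb R^{m_E}\qquad\text{and}\qquad A(L\cap\ker E)\ne\{0\}.\tag{13}$$

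For example, consider Problem NNLSE with $\ell=0$, $n\ge m_E$ and $B$ of full column rank. It is degenerate exactly when some $m_E$ columns of $E$ are linearly dependent. This can happen even when $E$ has full row rank.

The symbol $\asymp$ denotes upper and lower bounds with positive constants depending only on $E,A,G$.

**Theorem 3**

Suppose $\mu>0$. There is $\eta_0>0$, depending only on $E,A,G$, such that the following hold for $0<\eta\le\eta_0$ and $0<\varepsilon\le1$.

(a) If $(E,A,G)$ is degenerate, then $\ \mathcal E(\varepsilon,\eta)\asymp\min\{1,\ \varepsilon^2+\eta^2/\varepsilon^2\}$.

(b) Otherwise, $\ \mathcal E(\varepsilon,\eta)\asymp\varepsilon^2+\eta$.

The upper bounds do not require $\mu>0$.

*Proof:* Throughout, $K$ denotes a constant depending only on $E,A,G$, and $\eta_0\le1$.

*Upper bounds.* Fix $x\in X_*$ and put $z=\tilde x-x$ and $\rho=\|\tilde x\|+\|c\|$. Form the cone defined like $C(z)$, but using the rows of all three matrices $G,E,A$. It is contained in $C(z)$.

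Only finitely many such cones occur as $z$ varies. Fix a finite set of unit generators for each, and write

$$z=\sum_g\alpha_g\,g,\qquad\alpha_g\ge0,$$

using the generators of the cone of $z$. Agreement of signs gives

$$\alpha_g\|Eg\|^2\le\langle Ez,Eg\rangle,\qquad\alpha_g\|Ag\|^2\le\langle Az,Ag\rangle.\tag{14}$$

Let $s_1=\tilde f-\tilde E\tilde x$, $s_2=\tilde b-\tilde A\tilde x$ and $r=b-Ax$. Since $Ex=f$,

$$s_1=-Ez+\xi_1,\qquad s_2=r-Az+\xi_2,\qquad\|\xi_1\|,\|\xi_2\|\le\eta\rho.$$

Also $\|s_2\|\le K\rho$, directly from its definition. Lemma 1, applied at $\tilde x$, gives

$$\langle s_1,\tilde Eg\rangle+\varepsilon^2\langle s_2,\tilde Ag\rangle\ge0\qquad(g\in C(z)).\tag{15}$$

First consider a generator with $Eg\ne0$. By Eqs. (14) and (15),

$$\alpha_g\|Eg\|^2\le\langle\xi_1-s_1,\ Eg\rangle\le K(\eta+\varepsilon^2)\rho+\eta\|s_1\|.$$

The generators come from a fixed finite set. Summing over them gives

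$$\|s_1\|\le\eta\rho+\sum_g\alpha_g\|Eg\|\le K(\eta+\varepsilon^2)\rho+K\eta\|s_1\|.$$

For small $\eta_0$ the last term can be absorbed. We obtain

$$\|s_1\|\le K(\varepsilon^2+\eta)\rho,\qquad\alpha_g\le K(\varepsilon^2+\eta)\rho\quad\text{if }Eg\ne0.\tag{16}$$

Next consider a generator with $Eg=0$ and $Ag\ne0$. Lemma 1, applied at $x$, gives $\langle r,Ag\rangle\le0$. Hence

$$\alpha_g\|Ag\|^2\le\langle r+\xi_2-s_2,\ Ag\rangle\le K\eta\rho-\langle s_2,Ag\rangle.\tag{17}$$

In particular $\alpha_g\le K\rho$. Since $\|\tilde Eg\|\le\eta$, Eqs. (15) and (16) also give

$$-\langle s_2,Ag\rangle\le\eta\|s_2\|+\frac{\eta\|s_1\|}{\varepsilon^2}\le K\Big(\eta+\frac{\eta^2}{\varepsilon^2}\Big)\rho .$$

Therefore

$$\alpha_g\le K\rho\,\min\{1,\ \eta+\eta^2/\varepsilon^2\}.\tag{18}$$

In the nondegenerate case this estimate improves. The working subspace $L(g)$ contains $g$, so it satisfies the second condition of Eq. (13). It must therefore satisfy $EL(g)=\mathbb R^{m_E}$. For small $\eta_0$, the restriction of $\tilde E$ to $L(g)$ has a right inverse of norm at most $K$. Thus there is $g'\in L(g)$ with

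$$\tilde Eg'=0,\qquad\|g'-g\|\le K\eta.$$

Decrease $\eta_0$ so that $Gg'$ has the same signs as $Gg$, for each of the finitely many generators. Then $g'\in C(z)$, and Eq. (15) gives $\langle s_2,\tilde Ag'\rangle\ge0$. Consequently $-\langle s_2,Ag\rangle\le K\eta\rho$. By Eq. (17),

$$\alpha_g\le K\eta\rho.\tag{19}$$

Finally put

$$\hat x=x+\sum_{Bg=0}\alpha_g\,g.$$

Each component of $G\hat x$ lies between the corresponding components of $Gx$ and $G\tilde x$, and $B\hat x=Bx$. Hence $\hat x\in X_*$, and

$$\operatorname{dist}(\tilde x,X_*)\le\|\tilde x-\hat x\|\le\sum_{Bg\ne0}\alpha_g.$$

Equations (16) and (18), with $2\eta\le\varepsilon^2+\eta^2/\varepsilon^2$, prove the upper bound in Part (a). Equations (16) and (19) prove the upper bound in Part (b).

*Lower bounds.* We use $\operatorname{dist}(\tilde x,X_*)\ge\|A(\tilde x-x_*)\|/\|A\|$ for $x_*\in X_*$.

Take $L$ and $v$ as in Eq. (11), with $P=L$, $f=0$ and $b=Av$. Then $0\in X_*$ and $\|c\|=\mu$. Perturb only $f$, to $\tilde f=\eta\mu Ev$. Since $q\perp L$, the normal equations on $L$ are satisfied by

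$$\tilde x=\lambda v,\qquad\lambda=\frac{\varepsilon^2\mu^2+\eta\mu}{1+\varepsilon^2\mu^2}.$$

Here $\|\tilde x\|\le K$ and $\|A\tilde x\|=\lambda\mu$. Thus $\mathcal E\ge(\varepsilon^2+\eta)/K$ in both cases, which completes Part (b).

In the degenerate case, take $L$ as in Eq. (13). Choose a unit vector $w\perp EL$ and a vector $g\in L\cap\ker E$ with $\|Ag\|=1$. Let $P=L$, $f=0$ and $b=Ag$, so that $g\in X_*$. Perturb only $E$, to

$$\tilde E=E+\eta'\,w\,(A^TAg)^T,\qquad\eta'=\eta/\|A\|.$$

This satisfies Eq. (12). On $L$ the perturbed objective is

$$\|Ex\|^2+\eta'^2\langle Ag,Ax\rangle^2+\varepsilon^2\|Ax-Ag\|^2 .$$

Its normal equations are satisfied by $\tilde x=\varepsilon^2g/(\varepsilon^2+\eta'^2)$. Hence $\|\tilde x\|\le K$ and

$$\|A(\tilde x-g)\|=\frac{\eta'^2}{\varepsilon^2+\eta'^2}\ge\frac1K\min\Big\{1,\frac{\eta^2}{\varepsilon^2}\Big\}.$$

Together with the preceding lower bound, this completes Part (a). ∎

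Haskell and Hanson recommend a wide range of weights below $\eta^{1/2}$, where $\eta$ is the machine precision. In the model of Eq. (12), the entire range gives error $O(\eta)$ for nondegenerate matrices. For degenerate matrices with $\mu>0$, the worst error is $O(\eta)$ exactly when $\varepsilon$ has the order of $\eta^{1/2}$. This is a statement about perturbed problems solved exactly. It is not a rounding analysis of their subprogram, which makes additional rank decisions.

## 4. ILLUSTRATIVE EXAMPLES

The following examples are all instances of Problem NNLSE with $\ell=0$.

### 4.1. An Example with Different Active Sets

Let $n=1$, $E=A=1$, $f>0$ and $b=-1$. Then $\mu=1$, $x_*=f$, and

$$x_\varepsilon=\max\Big\{0,\ \frac{f-\varepsilon^2}{1+\varepsilon^2}\Big\}.$$

The active sets agree only when $\varepsilon^2<f$, so no single weight identifies the active set for all right sides. Equation (10) holds on both sides of this threshold, with equality when $\varepsilon^2\le f$.

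### 4.2. A Well-Conditioned Example That Needs a Small Weight

For $0<\gamma<1$, let

$$E=[\gamma\ \ 1],\qquad f=\gamma,\qquad A=I,\qquad b=(2,0)^T.$$

The stacked matrix has condition number less than $\sqrt3$. Without sign constraints, the relevant generalized singular value would be $(1+\gamma^2)^{-1/2}<1$. With them, Theorem 2(c) gives $\mu=1/\gamma$. Direct substitution shows that

$$x_*=(1,0)^T,\qquad x_\varepsilon=\Big(1+\frac{\varepsilon^2}{\varepsilon^2+\gamma^2},\ 0\Big)^T.$$

Thus Eq. (10) is an equality. When $\gamma=\varepsilon$, the error is half the optimal residual, however small $\varepsilon$ is. The maximum over column subproblems cannot be replaced by the value for the full matrices.

### 4.3. An Example in Which the Weight Can Be Too Small

Let $E=[0\ \ 1]$, $f=0$ and $A=I$. The matrix $E$ has full row rank, but the problem is degenerate. For both $b=(1,1)^T$ and $b=(1,0)^T$, the solution is $x_*=(1,0)^T$.

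For the first right side with exact data, the error is $\varepsilon^2/(1+\varepsilon^2)$. For the second, perturb $E$ to $[\eta\ \ 1]$. Then

$$\tilde x=\Big(\frac{\varepsilon^2}{\varepsilon^2+\eta^2},\ 0\Big)^T,\qquad\|\tilde x-x_*\|=\frac{\eta^2}{\varepsilon^2+\eta^2}.$$

Both terms of Theorem 3(a) therefore occur with ordinary nonnegativity constraints. The choice $\varepsilon=\eta^{1/2}$ makes both errors $\eta/(1+\eta)$, whereas $\varepsilon=\eta$ makes the second error $1/2$. Without the sign constraints, the second error would be at most $\eta$ for every weight.
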